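\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{rmk}{Remark}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The worst-case sparsity of the DC algorithm \\ for maximum hands-off control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximum hands-off control of a linear system is equivalent to the minimization of a non-convex penalty. It has been proposed to perform this minimization by the difference of convex functions (DC) algorithm, starting from an $L^1$ optimal control.
However, the equivalence says nothing about the control that the algorithm returns.
This paper determines the worst-case ratio between the support length of that control and the minimum support length.
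The result covers every continuous, concave, nondecreasing, nonlinear penalty $\psi$, when the algorithm runs in continuous time and selects bang-off-bang solutions of its subproblems.
If $\psi'(0)$ is finite, the ratio is exactly $(2+\delta)/(2-\delta)$ for one input and $1/(1-\delta)$ for two or more inputs, where $\delta=\sup_{0<a<1}(1-a)(1-\psi'(a)/\psi'(0))$.
If $\psi'(0)$ is infinite, as for the $L^p$ penalty, the two ratios are $1$ and $\infty$.
These values are approached even when the initial guess is the analytic center of the set of $L^1$ optimal controls.
In particular, no such penalty makes the algorithm exact for all two-input systems.
Finally, an explicit failure is given for the double integrator.
\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{oncave} penalties are a common substitute for the $\ell^0$ norm in sparse optimization.
Examples are the smoothly clipped absolute deviation (SCAD)~\cite{FanLi}, the minimax concave penalty (MCP)~\cite{Zhang}, and the log-sum penalty (LSP)~\cite{CWB}.
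They are usually minimized by solving the $\ell^1$ problem and then repeatedly linearizing the penalty at the current solution.
This procedure is known as reweighted $\ell^1$ minimization~\cite{CWB} or local linear approximation~\cite{ZouLi}, and it is an instance of the difference of convex functions (DC) algorithm~\cite{DCA}.

In control, the corresponding problem is to steer a system with a bounded input of minimum support length.
Its solution is the \emph{maximum hands-off control}~\cite{NQN}; see~\cite{Survey} for a recent survey.
The study~\cite{NQN} shows that $L^1$ minimization finds this control under a normality assumption.
Without normality, an $L^1$ optimal control need not be sparse~\cite{CNQR}, although the $L^0$ and $L^1$ optimal values still agree~\cite{IN15,IK}.
The study~\cite{Ikeda} proves that a wide class of non-convex penalties gives exactly the maximum hands-off controls, with no normality assumption.
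It also proposes the DC algorithm for their computation.
In its experiment on the double integrator, the algorithm starts from a non-sparse $L^1$ optimal control and succeeds with each of five penalties.
The improvement of the algorithm and the choice of the penalty are left open there.

Later studies extend equivalence results to infinite-dimensional systems~\cite{IN25} and to uncertain systems~\cite{GK}.
These results concern global minimizers.
General analyses of the DC algorithm~\cite{AKZ,GT} bound the rate at which stationarity is approached, which does not control sparsity.
The descent property yields an elementary guarantee with the factor $\psi'(0)/\psi(1)$ (Remark~\ref{rmk:nu}).
To the best of our knowledge, no sharper guarantee, and no lower bound, has been given for the algorithm of~\cite{Ikeda}.

The contribution of this paper is the exact worst-case ratio of that algorithm.
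The penalty is any continuous, concave, nondecreasing, nonlinear function.
The algorithm runs in continuous time, starts from an $L^1$ optimal control, and selects bang-off-bang solutions of its subproblems.
The ratio, given in~\eqref{eq:R}, depends only on one number attached to the penalty and on whether there is more than one input.
With one input it is always less than $3$, and it equals $1$ precisely when the slope of the penalty at the origin is infinite.
With two or more inputs it always exceeds $1$, and it is infinite precisely when that slope is infinite.
The lower bounds hold even if the initial guess is the analytic center, the solution associated with interior-point methods, provided that the order of the system may grow.
If any $L^1$ optimal initial guess is allowed, the single-input ratio is already approached on the double integrator.

Section~\ref{sec:setting} describes the problems and the algorithm.
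Section~\ref{sec:analysis} proves the upper and lower bounds, and discusses ties and time discretization.
Section~\ref{sec:example} evaluates the ratios and revisits the example of~\cite{Ikeda}.
Section~\ref{sec:conclusion} gives concluding remarks.

\subsection*{Notations}
For $x\in\mathbb{R}$, put $[x]_+\triangleq\max\{x,0\}$ and $[x]_-\triangleq\max\{-x,0\}$.
The Lebesgue measure and the indicator function of a set $E$ are $|E|$ and $\one_E$.
For $u:[0,T]\to\mathbb{R}^m$, put
\[
\|u\|_0\triangleq\sum_{j}|\{t:u_j(t)\neq0\}|,\quad
\|u\|_1\triangleq\sum_j\int|u_j|.
\]
Integrals are over $[0,T]$ unless indicated otherwise, and $\perp$ denotes orthogonality in $L^2$.
Functions that agree almost everywhere are identified, and $\infty\cdot0\triangleq0$.
A control is \emph{bang-off-bang} if its values lie in $\{0,\pm1\}^m$.

\section{Setting of Problems}\label{sec:setting}

\subsection{Maximum Hands-off Control}

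Let the system be
\begin{equation}\label{eq:sys}
\dot x(t)=Ax(t)+Bu(t),\quad x(0)=x_0\neq0,
\end{equation}
with $n$ states and $m$ inputs.
Let $\mathcal U$ be the set of measurable $u:[0,T]\to[-1,1]^m$ that give $x(T)=0$.
Its elements are called \emph{feasible}, and $\mathcal U$ is assumed to be nonempty.
Define the space of analytic functions
\[
\mathcal S\triangleq\{t\mapsto B^\top e^{-A^\top t}\xi:\ \xi\in\mathbb{R}^n\}.
\]
If $u^0\in\mathcal U$, then a function $u$ with values in $[-1,1]^m$ is feasible if and only if $u-u^0\perp\mathcal S$.

\begin{problem}[maximum hands-off control]\label{prob:L0}
Minimize $\|u\|_0$ over $u\in\mathcal U$.
\end{problem}

The following form of Lyapunov's convexity theorem is used.

\begin{lemma}[Theorem 8.2, \cite{HL}]\label{lem:lyap}
Let $E\subset[0,T]$ and $a:E\to[0,1]$ be measurable, and let $y:E\to\mathbb{R}^k$ be integrable.
Then $\int_{E'}y=\int_E ay$ for some measurable $E'\subset E$.
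\end{lemma}

By this lemma, some $L^1$ optimal control is bang-off-bang.
Since $\|u\|_0\geq\|u\|_1$ on $\mathcal U$, one obtains the known identity~\cite{IK}
\[
V\triangleq\min_{u\in\mathcal U}\|u\|_0=\min_{u\in\mathcal U}\|u\|_1>0 .
\]

\subsection{Non-Convex Problems and the DC Algorithm}

\begin{assumption}\label{ass}
The penalty $\psi:[0,1]\to\mathbb{R}$ is continuous, concave, nondecreasing, and not linear, and $\psi(0)=0$.
\end{assumption}

This assumption is in force throughout the paper.
It holds for all the penalties listed in~\cite{Ikeda}, except the $L^1/L^2$ penalty $x-\lambda x^2$ with $\lambda>1/2$.

\begin{problem}\label{prob:psi}
Minimize $J(u)\triangleq\sum_j\int\psi(|u_j|)$ over $u\in\mathcal U$.
\end{problem}

Problems~\ref{prob:L0} and~\ref{prob:psi} have the same solutions~\cite[Theorem 2]{Ikeda}.

Fix a supergradient $\omega(x)$ of $\psi$ at each $x\in(0,1)$, and let $\omega(0)\in(0,\infty]$ and $\omega(1)\geq0$ be the one-sided derivatives at the endpoints.
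Then $\omega$ is nonincreasing, $\omega(x)\to\omega(0)$ as $x\downarrow0$, and
\begin{equation}\label{eq:xomega}
x\,\omega(x)\leq\psi(x).
\end{equation}
The algorithm of~\cite{Ikeda} writes $u=v-w$ with $v,w\in[0,1]^m$, and linearizes the penalty in $v$ and $w$ at the current iterate $u^l$.
In each pair $(v_j(t),w_j(t))$, one variable has the weight $\omega(0)>0$, so minimizers satisfy $v_jw_j=0$.
The subproblem is therefore to minimize
\[
W_l(u)\triangleq\sum_j\int\Big(\omega([u^l_j]_+)[u_j]_++\omega([u^l_j]_-)[u_j]_-\Big)
\]
over $\mathcal U$.
A \emph{run} is a sequence $u^0,u^1,\dots$ such that
\begin{enumerate}
\item $u^0$ is an $L^1$ optimal control, and
\item $u^{l+1}$ is a bang-off-bang minimizer of $W_l$ over $\mathcal U$.
\end{enumerate}

\begin{rmk}\label{rmk:run}
The second step is always possible.
Indeed, $W_l$ is convex and lower semicontinuous on the weakly compact set $\mathcal U\subset L^2$, and $W_l(u^l)<\infty$ by~\eqref{eq:xomega}.
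Take a minimizer, and split the support of each component into countably many sets on which its sign is constant and its weight is bounded.
On each set, apply Lemma~\ref{lem:lyap} with $y$ formed by the weight and the corresponding column of $e^{-At}B$.
The result is a bang-off-bang minimizer.
In particular, a unique minimizer is automatically bang-off-bang.

Some rule of this kind is needed for a guarantee.
For $\dot x=u$ and $x_0=-aT$ with $0<a<1$, the control $u\equiv a$ is $L^1$ optimal and solves its own subproblem, but $\|u\|_0=V/a$.
\end{rmk}

To exclude contrived initial guesses, the following notion is introduced.
Put $\beta(x)\triangleq-\log(x(1-x))$.
For an $L^1$ optimal control $u^0$, let $F_j\triangleq\{t:0<|u^0_j(t)|<1\}$.
The control $u^0$ is called \emph{central} if
\begin{enumerate}
\item every $L^1$ optimal $u$ satisfies $u_j=u^0_j$ outside $F_j$ and $u_ju^0_j\geq0$ on $F_j$, and
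\item $u^0$ minimizes $\sum_j\int_{F_j}\beta(|u_j|)$ among the $L^1$ optimal controls, with a finite value.
\end{enumerate}
This is the continuous-time form of the analytic center of the optimal face.
In a linear program, that point is the limit of the central path~\cite{RTV}.

Finally, define
\begin{equation}\label{eq:delta}
\delta\triangleq\sup_{0<a<1}\,(1-a)\left(1-\frac{\omega(a)}{\omega(0)}\right).
\end{equation}
This number does not depend on the choice of supergradients.
It lies in $(0,1)$ if $\omega(0)<\infty$, and equals $1$ otherwise.
Put
\begin{equation}\label{eq:R}
R_m\triangleq
\begin{cases}
(2+\delta)/(2-\delta), & m=1,\ \omega(0)<\infty,\\
1/(1-\delta), & m\geq2,\ \omega(0)<\infty,\\
1, & m=1,\ \omega(0)=\infty,\\
\infty, & m\geq2,\ \omega(0)=\infty.
\end{cases}
\end{equation}
The next section proves that $R_m$ is the supremum of $\|u^l\|_0/V$, $l\geq1$, over all instances with $m$ inputs and all runs.
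Multiplying $\psi$ by a positive constant changes neither $R_m$ nor the runs.
The proofs therefore assume $\omega(0)=1$ whenever $\omega(0)$ is finite.

\section{Analysis}\label{sec:analysis}

\subsection{Upper Bounds}

The first lemma shows that the outcome is decided by the first reweighting.

\begin{lemma}\label{lem:stop}
Let $W(u)=\sum_j\int(w_j^+[u_j]_++w_j^-[u_j]_-)$, where the weights $w_j^\pm(t)$ are measurable and lie in $[\omega(1),\omega(0)]$.
Suppose that $u^l$ is bang-off-bang and minimizes $W$ over $\mathcal U$, with $W(u^l)<\infty$.
Then $u^l$ minimizes $W_l$, and every minimizer of $W_l$ minimizes $W$.
\end{lemma}
\begin{IEEEproof}
Fix $j$ and $t$, and put $s^*=u^l_j(t)$.
Let $c(s)$ and $c_l(s)$ be the corresponding integrands of $W$ and $W_l$.
If $s^*=0$, then $c_l(s)=\omega(0)|s|\geq c(s)$.
If $s^*=1$, then for $s\in[-1,1]$,
\begin{align*}
c_l(s)-c_l(1)&=\omega(1)([s]_+-1)+\omega(0)[s]_-\\
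&\geq w_j^+([s]_+-1)+w_j^-[s]_-=c(s)-c(1).
\end{align*}
The case $s^*=-1$ is symmetric.
Integration gives
\[
W_l(u)-W_l(u^l)\geq W(u)-W(u^l)\geq0
\]
for all $u\in\mathcal U$, which proves both claims.
\end{IEEEproof}

The second lemma explains why one input is special.

\begin{lemma}\label{lem:single}
Let $m=1$, and let $u^0$ be $L^1$ optimal but not bang-off-bang.
Then the constant $1$ belongs to $\mathcal S$, and either $u^0\geq0$ or $u^0\leq0$.
\end{lemma}
\begin{IEEEproof}
After changing the signs of $x_0$ and $u^0$ if necessary, the set $F=\{t:\epsilon\leq u^0(t)\leq1-\epsilon\}$ has positive measure for some $\epsilon>0$.
Choose $p\in\mathcal S$ that minimizes $\int_F(1-p)^2$, and put $D=(1-p)\one_F$.
Then $D\perp\mathcal S$, so $u^0\pm sD$ is feasible for small $s$.
Optimality gives $0=\int D=\int D^2$.
Hence $p=1$ on $F$, and $p\equiv1$ by analyticity.

Again by analyticity, no nonzero element of $\mathcal S$ vanishes on $F$.
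Hence there is a bounded function $D'$, supported on $F$, with $D'+[u^0]_-\perp\mathcal S$.
In particular, $\int D'=-\int[u^0]_-$.
For small $s>0$, the control $u^0+s(D'+[u^0]_-)$ is feasible and has $L^1$ norm $V-2s\int[u^0]_-$.
Therefore $[u^0]_-=0$.
\end{IEEEproof}

\begin{theorem}[upper bound]\label{thm:upper}
In every run, each iterate $u^l$ with $l\geq1$ minimizes both $W_0$ and $W_l$ over $\mathcal U$, and
\[
\|u^l\|_0\leq R_mV .
\]
\end{theorem}
\begin{IEEEproof}
The first claim follows from Lemma~\ref{lem:stop} by induction.
As the iterates are bang-off-bang, it suffices to show $\|u\|_1\leq R_mV$ for every minimizer $u$ of $W_0$.

If $u^0$ is bang-off-bang, apply Lemma~\ref{lem:stop} with all weights equal to $\psi(1)\in[\omega(1),\omega(0)]$.
This gives $\|u\|_1=V$.
Assume from now on that $u^0$ is not bang-off-bang.
For $m=1$, Lemma~\ref{lem:single} then allows us to assume
\begin{equation}\label{eq:mass}
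u^0\geq0,\qquad \int u=\int u^0=V .
\end{equation}
If $m=1$ and $\omega(0)=\infty$, then $W_0(u)<\infty$ forces $u\geq0$, so $\|u\|_1=V$.
If $m\geq2$ and $\omega(0)=\infty$, there is nothing to prove.

Let $\omega(0)=1$.
For $a,s\in[0,1]$,
\begin{align}
\omega(a)s-\omega(a)a&\geq(1-\delta)s-a,\label{eq:pw1}\\
s-\omega(a)a&\geq s-a.\label{eq:pw2}
\end{align}
Indeed, both sides of~\eqref{eq:pw1} are affine in $s$.
The inequality holds at $s=0$ because $\omega(a)\leq1$, and at $s=1$ by~\eqref{eq:delta}.

Let $Q$ be the part of $\|u\|_1$ on which $u_j$ and $u^0_j$ have opposite signs, where the sign of $u^0_j$ is taken to be positive if $u^0_j=0$.
Put $P=\|u\|_1-Q$.
Apply~\eqref{eq:pw2} where the signs are opposite and~\eqref{eq:pw1} elsewhere, with $a=|u^0_j(t)|$ and $s=|u_j(t)|$.
This yields
\begin{equation}\label{eq:PQ}
0\geq W_0(u)-W_0(u^0)\geq(1-\delta)P+Q-V .
\end{equation}
Hence $\|u\|_1\leq V/(1-\delta)$.
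For $m=1$, \eqref{eq:mass} gives $P=V+Q$.
Then \eqref{eq:PQ} gives $Q\leq\delta V/(2-\delta)$, and $\|u\|_1=V+2Q\leq R_1V$.
\end{IEEEproof}

\subsection{Lower Bounds}

Equality in~\eqref{eq:pw1} indicates what a bad instance should look like.
The initial guess should consist of a pulse of height $a$ and a very thin layer.
The algorithm should remove the layer and raise the pulse to height $1$.
The difficulty is to realize this with a time-invariant system and a central initial guess.
Two lemmas are prepared; the first is standard.

\begin{lemma}\label{lem:real}
Let $\mathcal S'$ be a nonzero finite-dimensional space of smooth functions $\mathbb{R}\to\mathbb{R}^m$ that is closed under differentiation.
Let $u^0:[0,T]\to[-1,1]^m$ be measurable.
Then there are a controllable pair $(A,B)$ and an initial state such that $\mathcal S=\mathcal S'$ and $u^0\in\mathcal U$.
\end{lemma}
\begin{IEEEproof}
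Let the rows of $G(t)$ form a basis of $\mathcal S'$.
Then $\dot G=-AG$ for a constant matrix $A$, so $G(t)=e^{-At}B$ with $B=G(0)$.
The pair is controllable because the rows are independent.
Take $x_0=-\int Gu^0$.
\end{IEEEproof}

\begin{lemma}\label{lem:force}
Suppose that $u^0_1\geq0$, and that $(q,0,\dots,0)\in\mathcal S$ with $q\geq-\omega(0)$ on $[0,T]$.
Put $r\triangleq[q-\omega(u^0_1)]_+$ and
\[
E(u)\triangleq W_0(u)-\int qu_1+\int r .
\]
Then every minimizer $u$ of $W_0$ and every $\hat u\in\mathcal U$ satisfy
\[
\int r\,(1-[u_1]_+)\leq E(\hat u).
\]
\end{lemma}
\begin{IEEEproof}
Since $\int qu_1$ is constant on $\mathcal U$, we have $E(u)\leq E(\hat u)$.
The first input contributes the integrand
\[
(\omega(u^0_1)-q)[u_1]_++(\omega(0)+q)[u_1]_-+r\geq r(1-[u_1]_+)
\]
to $E(u)$, and the other inputs contribute nonnegative terms.
\end{IEEEproof}

\begin{theorem}[sharpness]\label{thm:lower}
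Let $m\geq1$ and $1<R<R_m$.
Then there are a controllable system with $m$ inputs, data $x_0$ and $T$, and a central $L^1$ optimal control $u^0$, such that every run from $u^0$ satisfies
\[
\|u^l\|_0>RV\quad\text{for all } l\geq1 .
\]
If $m=1$ and $u^0$ is only required to be $L^1$ optimal, the system can be taken to be the double integrator.
\end{theorem}
\begin{IEEEproof}
An input with a zero column of $B$ vanishes in every $L^1$ optimal control and in every minimizer of $W_0$.
Hence it suffices to treat $m\leq2$.
If $m=1$, the hypothesis implies that $\omega(0)$ is finite, so $\omega(0)=1$.
By Theorem~\ref{thm:upper}, it is enough to show $\|u\|_1>RV$ for every minimizer $u$ of $W_0$.

\emph{Step 1: The pulse and the layer.}
Choose $a,\theta\in(0,1)$ such that $\omega$ is continuous at $a$ and $\omega(a)<\theta$.
The number
\[
\delta'\triangleq(1-a)(1-\theta)
\]
can be made arbitrarily close to $\delta$.
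For $\omega(0)=1$, this follows from~\eqref{eq:delta} and the monotonicity of $\omega$.
For $\omega(0)=\infty$, take $a$ and $\theta$ small and rescale $\psi$ so that $\omega(a)<\theta$.
Fix $a$ and $\theta$ with $(2+\delta')/(2-\delta')>R$ if $m=1$, and with $1/(1-\delta')>R$ if $m=2$.
Put $\gamma\triangleq(\theta-\omega(a))/2$.

Let $0<\eta<(1-\theta)/2$.
Three cases are treated together:
\begin{enumerate}
\item[(a)] $m=1$, $T=1$, $q(t)=1-\eta-(2-\eta)t$;
\item[(b)] $m=1$, $T=2$, $q(t)=(2-\eta)e^{-\kappa t}-1$;
\item[(c)] $m=2$, $T=2$, $q(t)=(1-\eta)e^{-\kappa t}$.
\end{enumerate}
Here $\kappa$ is so large that $q(1)<-1+\eta$ in (b), and $q(1)<\theta$ in (c).
In all cases, $q$ is decreasing and $-1\leq q\leq1-\eta$ on $[0,T]$.
Let $t_0\in(0,1)$ satisfy $q(t_0)=\theta$.

Fix a closed interval $I_+\subset(0,t_0)$ on which $q\geq1-2\eta$.
In (a) and (b), also fix a closed interval $I_-\subset(t_0,1)$ on which $q\leq-1+\eta$.
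In (c), all terms involving $I_-$ are omitted.
Let $I=[t_0-h,t_0]$, where $h>0$ is so small that $I$ lies to the right of $I_+$ and $q\leq\theta+\eta$ on $I$.
Denote the averages of $q$ over $I,I_+,I_-$ by $q_0,q_+,q_-$, and put
\[
M_+\triangleq
\begin{cases}
(1-a)\dfrac{q_0-q_-}{q_+-q_-} & \text{in (a), (b)},\\[2mm]
(1-a)\,q_0/q_+ & \text{in (c)}.
\end{cases}
\]
Then $0<M_+<1-a$.
In (a) and (b), put $M_-\triangleq1-a-M_+$.
With $b_\pm\triangleq hM_\pm/|I_\pm|$, define
\[
D\triangleq(1-a)\one_I-b_+\one_{I_+}-b_-\one_{I_-}\quad\text{on }[0,1].
\]
By construction $\int_0^1qD=0$.
Moreover, $\int_0^1D=0$ in (a) and (b), while $\int_0^1D=h(1-a-M_+)>0$ in (c).

Take $h$ so small that $b_-<1$ and $\omega(2b_+)>1-\eta$.
Then $2b_+<a$, and the function $r$ of Lemma~\ref{lem:force} satisfies
\begin{equation}\label{eq:r0}
r(t)=0\quad\text{whenever } 0\leq u^0_1(t)\leq2b_+ .
\end{equation}
As $\eta\to0$,
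\begin{equation}\label{eq:limit}
a+M_+\to
\begin{cases}
1-\delta'/2 & \text{in (a), (b)},\\
1-\delta' & \text{in (c)}.
\end{cases}
\end{equation}

In each case, we construct an instance to which Lemma~\ref{lem:force} applies, and a control $\hat u\in\mathcal U$, such that
\begin{equation}\label{eq:goal}
r\geq\gamma\ \text{on } I,\quad E(\hat u)\leq2\eta h,\quad V\leq h(a+M_++\eta).
\end{equation}
This suffices.
Indeed, Lemma~\ref{lem:force} then gives $\int[u_1]_+\geq h(1-2\eta/\gamma)$ for every minimizer $u$.
In (c), this is a lower bound on $\|u\|_1$.
In (a) and (b), the instance will satisfy $\int u=V$ on $\mathcal U$, so that $\|u\|_1=2\int[u]_+-V$.
By~\eqref{eq:limit}, the resulting lower bounds on $\|u\|_1/V$ tend to $1/(1-\delta')$ and $(2+\delta')/(2-\delta')$, respectively, as $\eta\to0$.
Both limits exceed $R$.

\emph{Step 2: The double integrator.}
In case (a), take the double integrator, for which $\mathcal S=\operatorname{span}\{1,t\}$.
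Choose $x_0$ so that
\[
u^0\triangleq a\one_I+b_+\one_{I_+}
\]
is feasible.
Since $u^0\geq0$ and $1\in\mathcal S$, this control is $L^1$ optimal, and $V=h(a+M_+)$.
We have $r\geq\gamma$ on $I$, and $r=0$ elsewhere by~\eqref{eq:r0}.
The control $\hat u\triangleq u^0+D=\one_I-b_-\one_{I_-}$ is feasible, and
\[
E(\hat u)=hM_-(1+q_-)\leq\eta h .
\]
Thus~\eqref{eq:goal} holds.

\emph{Step 3: A central profile for the first input.}
In cases (b) and (c), modes are added to make the desired profile central.
These modes grow by a large factor $\Gamma$ per unit time.
The constraints that they impose can then be met by a very small input on $[1,2]$.

The derivative $\beta'(x)=1/(1-x)-1/x$ is an increasing bijection from $(0,1)$ to $\mathbb{R}$.
Denote its inverse by $\sigma$, and put $C\triangleq\beta'(a)+1/2$.
Let $\epsilon>0$ be so small that $\epsilon<b_+$, $2\epsilon<(1-\epsilon)b_-$, and the $\epsilon$-neighborhoods of $I,I_+,I_-,\{0\},\{1\}$ are disjoint.
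Choose a continuous $y:[0,1]\to[\epsilon,a]$ that equals $a$ on $I$, equals $b_+$ on $I_+$, and equals $\epsilon$ outside the $\epsilon$-neighborhood of $I\cup I_+$.
Put $f_0\triangleq C-\beta'(y)$.
Then $f_0\geq1/2$, with equality on $I$, and $f_0(0)=f_0(1)$.

Let $\Gamma\geq2$.
On $[0,1]$, let $f$ be the product of $f_0$ and a continuous nondecreasing function that equals $1$ on $[0,1-\epsilon]$ and $\Gamma$ at $t=1$.
Extend it to $[0,2]$ by $f(t+1)=\Gamma f(t)$.
Then $\Gamma^{-t}f(t)$ is continuous and has period $1$.
Let $\mathcal T_d$ be the space of functions $\Gamma^tP(t)$, where $P$ is a trigonometric polynomial of period $1$ and degree at most $d$.
This space is closed under differentiation.
By the Weierstrass theorem, there are $f_d\in\mathcal T_d$ with $f_d\to f$ uniformly on $[0,2]$.
Define
\begin{equation}\label{eq:u0}
u^0_1\triangleq\sigma(C-f_d).
\end{equation}

As $d\to\infty$, this function converges uniformly to $\bar u\triangleq\sigma(C-f)$, which is continuous with values in $(0,1)$.
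We have $\bar u=y$ on $[0,1-\epsilon]$, and $\bar u\leq\epsilon$ on $[1-\epsilon,1]$.
As $\Gamma\to\infty$, we have $\bar u\to0$ uniformly on $[1,2]$.
Since $x\beta'(x)\to-1$ as $x\downarrow0$, we also have
\begin{equation}\label{eq:tail}
\Gamma\,\bar u(t+1)\to1/f_0(t)\quad\text{uniformly on }[0,1-\epsilon].
\end{equation}

Define $\tilde D$ on $[0,2]$ by
\[
\tilde D(t)=(1-\epsilon)D(t),\quad \tilde D(t+1)=-\Gamma^{-1}\tilde D(t)
\]
for $t\in[0,1]$, and put $\hat u_1\triangleq u^0_1+\tilde D$.
The contributions of the two unit intervals cancel against every element of $\mathcal T_d$, so $\tilde D\perp\mathcal T_d$.
Also, for every real $c$,
\begin{equation}\label{eq:exp}
\int_0^2e^{-ct}\tilde D=(1-\epsilon)(1-\Gamma^{-1}e^{-c})\int_0^1e^{-ct}D .
\end{equation}
Hence $\tilde D\perp e^{-\kappa t}$ in both cases, and $\tilde D\perp1$ in case (b).

We now choose $\epsilon$ small, then $\Gamma$ large, and then $d$ large.
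Continuity of $\omega$ at $a$ gives $r\geq\gamma$ on $I$.
Note also that $r\leq1$ everywhere.
The first input contributes to $E(\hat u)$ as follows.
\begin{itemize}
\item On $I$, we have $1-2\epsilon\leq\hat u_1<1$.
The integrand is $r(1-\hat u_1)\leq2\epsilon$.
\item On $I_-$, we have $-b_-\leq\hat u_1<0$ and $r=0$.
The integrand is $(1+q)|\hat u_1|$, whose integral is at most $\eta h$.
\end{itemize}
On the remaining set, $\hat u_1$ is positive, as checked below.
By~\eqref{eq:xomega} and $q\geq-1$, the integrand there is at most
\[
\frac{\hat u_1}{u^0_1}\big(\psi(u^0_1)+u^0_1\big)+r .
\]
\begin{itemize}
\item On $I_+$, we have $0<\hat u_1\leq2\epsilon u^0_1$, and $r=0$ by~\eqref{eq:r0}.
\item On the rest of $[0,1]$, we have $\hat u_1=u^0_1$.
Except on a set of measure $4\epsilon$, we have $u^0_1\leq2\epsilon$ and $r=0$.
\item On $[1,2]$, the function $\tilde D$ is negative only on $I+1$.
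There $\Gamma u^0_1$ is close to $2$ by~\eqref{eq:tail}, while $\Gamma|\tilde D|\leq1$, so $\hat u_1>0$.
Moreover, \eqref{eq:tail} gives $\hat u_1\leq(1+2\max f_0)u^0_1$ throughout $[1,2]$.
This factor does not depend on $\Gamma$, while $u^0_1$ becomes uniformly small and $r=0$.
\end{itemize}
Thus $|\hat u_1|\leq1$, and all contributions other than that of $I_-$ can be made arbitrarily small.
Likewise, $\int u^0_1$ can be made arbitrarily close to $h(a+M_+)$.

\emph{Step 4: One input.}
In case (b), apply Lemma~\ref{lem:real} to $u^0=u^0_1$ and
\[
\mathcal S=\operatorname{span}\{1,e^{-\kappa t}\}+\mathcal T_d .
\]
Then $q\in\mathcal S$, and $\hat u=\hat u_1$ is feasible.
Since $u^0>0$ and $1\in\mathcal S$, the $L^1$ optimal controls are exactly the nonnegative feasible controls.
For any such control $u$, convexity and~\eqref{eq:u0} give
\begin{equation}\label{eq:central}
\int\beta(u_1)-\int\beta(u^0_1)\geq\int(C-f_d)(u_1-u^0_1)=0 .
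\end{equation}
Hence $u^0$ is central, and~\eqref{eq:goal} follows from Step~3.

\emph{Step 5: Two inputs.}
In case (c), the second input allows $\int u_1$ to increase at almost no cost, while $u^0$ remains $L^1$ optimal.
Put
\[
K\triangleq\frac1{2\epsilon}\int_0^2\tilde D,\qquad \tau\triangleq2-3\epsilon .
\]
By~\eqref{eq:exp} with $c=0$, we have $K>2$ for small $\epsilon$.
Choose a continuous $S:\mathbb{R}\to[-1,1]$ with $S(t+\tau)=-S(t)$, such that $S=0$ on $[\epsilon,2\epsilon]$ and $S=-1$ on $[3\epsilon,\tau]$.
Its Fej\'er means contain only odd harmonics of $\pi t/\tau$.
Hence there are a space $\mathcal O$, spanned by the sines and cosines of finitely many odd harmonics, and an element $g\in\mathcal O$ with $|g-KS|<1$.

The function $p\triangleq K+g$ satisfies $p>-1$ everywhere, $p<1$ on $[3\epsilon,\tau]$, and $p>1$ on
\[
H\triangleq[\epsilon,2\epsilon]\cup[\tau+\epsilon,\tau+2\epsilon].
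\]
It is analytic and not constant, so $p=1$ at only finitely many points of $[0,2]$.
Define
\[
u^0_2\triangleq\one_{\{p>1\}},\qquad \hat u_2\triangleq u^0_2-\one_H .
\]
Apply Lemma~\ref{lem:real} to $u^0=(u^0_1,u^0_2)$ and
\[
\mathcal S=\operatorname{span}\{(1,K),(e^{-\kappa t},0)\}+(\mathcal T_d\times\mathcal O).
\]
Then $(q,0)\in\mathcal S$.
Every element of $\mathcal O$ changes sign under a shift by $\tau$, so $\one_H\perp\mathcal O$.
Also, $\int\tilde D=K|H|$.
Hence $\hat u=(\hat u_1,\hat u_2)$ is feasible.

Since $(1,p)\in\mathcal S$, the norm $\|u\|_1$ differs on $\mathcal U$ by a constant from
\[
\int(|u_1|-u_1)+\int(|u_2|-pu_2).
\]
The control $u^0$ minimizes both integrands pointwise.
It is therefore $L^1$ optimal, and every $L^1$ optimal control has $u_1\geq0$ and $u_2=u^0_2$.
For such a control, $u_1-u^0_1$ is orthogonal to $1$ and to $\mathcal T_d$.
Thus~\eqref{eq:central} holds again, and $u^0$ is central.

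The second input adds at most $6\epsilon$ to $V$ and at most $6\epsilon\,\omega(1)$ to $E(\hat u)$.
Together with Step~3, this gives~\eqref{eq:goal} and completes the proof.
\end{IEEEproof}

\begin{rmk}\label{rmk:nu}
Let $\nu\triangleq\omega(0)/\psi(1)$ be finite; it is large when $\psi$ closely resembles the $\ell^0$ norm.
By concavity, $J$ does not increase along a run, so $\psi(1)\|u^l\|_0\leq J(u^0)\leq\omega(0)V$.
This is the elementary guarantee with the factor $\nu$.
In the other direction, $\omega(a)\leq\psi(1)/a$ gives $1-\delta\leq a+1/(a\nu)$.
Taking $a=\nu^{-1/2}$, we obtain
\[
\sqrt\nu/2\leq R_m\leq\nu\quad(m\geq2).
\]
Thus, with several inputs, a close approximation of the $\ell^0$ norm necessarily has a poor worst case.
\end{rmk}

\begin{rmk}
The failure is not caused by local minimizers of Problem~\ref{prob:psi} in the $L^1$ topology.
Let $u$ be feasible, $u^*$ optimal, and $s\in(0,1)$.
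By a standard use of Lemma~\ref{lem:lyap}, one can replace $u$ by $u^*$ on a subset of $[0,T]$ so that the result is feasible, lies at distance $s\|u-u^*\|_1$ from $u$, and has cost $(1-s)J(u)+sJ(u^*)$.
Hence every such local minimizer is global.
The linearization does not detect this kind of improvement.
\end{rmk}

\subsection{Ties and Time Discretization}

In the following cases, the lower bounds do not depend on the rule that selects bang-off-bang solutions, because there is nothing to select.

\begin{proposition}\label{prop}
Every subproblem has a unique solution in each of the following instances.
\begin{enumerate}
\item[(i)] The double-integrator instances of Theorem~\ref{thm:lower}.
\item[(ii)] The central single-input instances of Theorem~\ref{thm:lower}, if $\psi$ is the MCP, the SCAD, the LSP, the capped $L^1$ penalty, or the $L^1/L^2$ penalty with $\lambda\leq1/2$.
\item[(iii)] For each $1<R<R_2$, a suitable instance with $A=0$, $n=2$, and sufficiently many inputs, in which $u^0$ is central and $\|u^l\|_0>RV$ for all $l\geq1$.
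\end{enumerate}
The instance in (iii) keeps these properties when the controls are restricted to be piecewise constant on any uniform grid.
\end{proposition}
\begin{IEEEproof}
The proof is given in the Appendix.
\end{IEEEproof}

\begin{rmk}\label{rmk:grid}
The implementation in~\cite{Ikeda} uses a grid of step $\Delta$.
Suppose that $\omega(0)<\infty$, that $u^0$ is $L^1$ optimal on the grid, and that each subproblem is solved at a vertex.
Let $V_\Delta$ be the minimum support length on the grid.
Then
\[
\|u^l\|_0\leq V_\Delta/(1-\delta)+2n\Delta\quad(l\geq1).
\]
Indeed, the derivation of~\eqref{eq:PQ} gives $(1-\delta)\|u^1\|_1\leq\|u^0\|_1\leq V_\Delta$.
A vertex has at most $n$ entries outside $\{0,\pm1\}$.
Hence $\|u^1\|_0\leq\|u^1\|_1+n\Delta$ and
\[
\psi(1)(\|u^l\|_0-n\Delta)\leq J(u^l)\leq J(u^1)\leq\psi(1)\|u^1\|_0 .
\]
By Proposition~\ref{prop}(iii), the factor $1/(1-\delta)$ cannot be reduced if the number of inputs is unrestricted.
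The single-input ratio is established here only in continuous time.
\end{rmk}

\section{Example}\label{sec:example}

The parameters of the penalties are as in~\cite{Ikeda}.
The normalized weight $\omega(x)/\omega(0)$ is $[1-x/(\alpha\lambda)]_+$ for the MCP, $\alpha/(\alpha+x)$ for the LSP, and $1-2\lambda x$ for the $L^1/L^2$ penalty.
For the SCAD, it is $1$ on $[0,\lambda]$, zero beyond $\alpha\lambda$, and affine in between.
For the capped $L^1$ penalty, it drops from $1$ to $0$ at $\alpha$.
Substitution in~\eqref{eq:delta} gives, for example,
\[
\delta=
\begin{cases}
1-\alpha\lambda & (\text{MCP},\ \alpha\lambda\leq1/2),\\
1/(4\alpha\lambda) & (\text{MCP},\ \alpha\lambda\geq1/2),\\
(\sqrt{1+\alpha}-\sqrt\alpha)^2 & (\text{LSP}),\\
1-\alpha & (\text{capped } L^1),\\
\lambda/2 & (L^1/L^2,\ \lambda\leq1/2).
\end{cases}
\]
Table~\ref{tab} lists the ratios for the five penalties tested in~\cite{Ikeda}.
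All five succeeded in that experiment, but their worst cases are very different.

\begin{table}[t]
\caption{Worst-case ratios for the penalties tested in~\cite{Ikeda} (LSP entries are rounded)}\label{tab}
\centering
\begin{tabular}{lccc}
\hline
Penalty & $\delta$ & $m=1$ & $m\geq2$\\
\hline
$L^p$, $p=0.5$ & $1$ & $1$ & $\infty$\\
MCP, $(\lambda,\alpha)=(1,0.5)$ & $1/2$ & $5/3$ & $2$\\
SCAD, $(\lambda,\alpha)=(0.25,3)$ & $9/32$ & $73/55$ & $32/23$\\
LSP, $\alpha=10^{-6}$ & $0.998$ & $2.99$ & $500.5$\\
$L^1/L^2$, $\lambda=0.1$ & $1/20$ & $41/39$ & $20/19$\\
\hline
\end{tabular}
\end{table}

Next, consider the instance used in that experiment: the double integrator with $x_0=[1\ \ {-1}]^\top$ and $T=5$.
Take the SCAD of Table~\ref{tab}.
The terminal condition reads $\int u=\int tu=1$, and $V=1$.
With $I=[93/140,\,12/7]$, put
\begin{align*}
u^0&=\tfrac{371}{1116}\,\one_{[0,\,93/140)}+\tfrac{187}{252}\,\one_I,\\
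u^1&=\one_I-\one_{[99/20,\,5]} .
\end{align*}
Both controls are feasible, and $u^0$ is $L^1$ optimal because it is nonnegative.
The normalized weight of a positive input is $233/279$ before $I$, $1/63$ on $I$, and $1$ after $I$.

Take $q(t)=13/20-t/3\in\mathcal S$.
This function exceeds the weight exactly on $I$, and it is less than $-1$ exactly for $t>99/20$.
Hence $u^1$ is the unique pointwise minimizer of the integrand of $W_0(u)-\int qu$, and so it is the unique solution of the first subproblem.
By Lemma~\ref{lem:stop}, the algorithm stays at $u^1$, although $\|u^1\|_0=11/10$.
Success on this instance therefore depends on which $L^1$ optimal control is supplied.

\section{Conclusion}\label{sec:conclusion}

This paper has found the exact worst-case sparsity of the continuous-time DC algorithm for maximum hands-off control, under Assumption~\ref{ass}, an $L^1$ optimal initial guess, and bang-off-bang subproblem solutions.
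In this setting, the equivalence theorem of~\cite{Ikeda} carries over to the algorithm for all systems with $m$ inputs only when $m=1$ and the penalty has infinite slope at the origin.
In every other case, the loss is given by~\eqref{eq:R}, and starting from the analytic center does not reduce it.

The loss arises because the first reweighting can leave the set of $L^1$ optimal controls.
It disappears if the constraint $\|u\|_1\leq V$ is added to that subproblem, since every bang-off-bang control satisfying this constraint solves Problem~\ref{prob:L0}.
The exact ratios for central initial guesses at a fixed state dimension, and for single-input systems on a fixed grid, remain open.

\appendix
\section*{Proof of Proposition~\ref{prop}}

If the first subproblem has a unique solution, then that solution is bang-off-bang by Remark~\ref{rmk:run}.
By Lemma~\ref{lem:stop}, it is also the unique solution of all later subproblems.
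Hence only $W_0$ needs to be considered.

In (i) and (ii), the system is controllable and $|u^0|$ is bounded away from $1$.
The optimal value of the subproblem is therefore a finite convex function of the initial state near $x_0$, and it has a subgradient at $x_0$.
Consequently, there is $q^*\in\mathcal S$ such that, for almost all $t$, every minimizer $u$ takes a value $s$ that minimizes
\[
\omega(u^0(t))[s]_++[s]_--q^*(t)s\quad\text{over } s\in[-1,1].
\]
This value is unique unless $q^*(t)=-1$ or $q^*(t)=\omega(u^0(t))$.

If $q^*$ were constant, $u$ would not change sign.
This contradicts $\|u\|_1>V=\int u>0$.
Thus $q^*$ is analytic and not constant, and it takes each value only finitely often on $[0,T]$.
In (i), the weight $\omega(u^0)$ is piecewise constant, so uniqueness follows.

In (ii), the interval $(0,1)$ splits into finitely many pieces.
On each piece, $\omega$ is either constant or equal to a M\"obius function $\varphi$ for which $\varphi(0)$ and $\varphi(1)$ are finite and distinct.
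Constant pieces are handled as in (i).
Suppose that $q^*=\varphi(u^0)$ on a set of positive measure.
By~\eqref{eq:u0},
\[
\beta'(\varphi^{-1}(q^*))=C-f_d
\]
on that set, and hence as an identity of meromorphic functions on $\mathbb{C}$.
The right-hand side is entire, whereas $\beta'$ has poles at $0$ and $1$.
The nonconstant entire function $q^*$ must then omit both $\varphi(0)$ and $\varphi(1)$, contrary to Picard's theorem.
This proves (ii).

For (iii), choose $a$, $\theta$, and the scaling of $\psi$ as in Step~1 of the proof of Theorem~\ref{thm:lower} for $m=2$.
Let $0<\eta<1-\theta$, $T=1$, and $A=0$.
The matrix $B$ has three groups of columns:
\[
\begin{bmatrix}K\\-1/2\end{bmatrix}\text{ once},\quad
\begin{bmatrix}1\\ \theta\end{bmatrix} k\text{ times},\quad
\begin{bmatrix}1\\1-\eta\end{bmatrix} k'\text{ times}.
\]
Define $b$ and $K$ by
\[
k'b=\frac{k\theta(1-a)+1/2}{1-\eta},\qquad K=k(1-a)-k'b .
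\]
Take $k$ so large that $K>1$, and then $k'$ so large that $b<1$ and $\omega(b)>1-\eta$.
Let $u^0$ take the constant values $1,a,b$ on the three groups, and let $u^1$ take the constant values $0,1,0$.
Then $Bu^0=Bu^1$, so both controls are feasible for $x_0=-Bu^0$.

Use the first row of $B$ as a multiplier, as in Step~5.
This shows that $u^0$ is $L^1$ optimal, and that every $L^1$ optimal control equals $1$ on the first group and is nonnegative on the others.
On those two groups, $\beta'(u^0)$ is a linear combination of the two rows of $B$.
Hence $u^0$ is central, as in~\eqref{eq:central}.

Next, use the second row as a multiplier for $W_0$.
The strict inequalities
\[
-\omega(0)<-\tfrac12<\omega(1),\quad \theta>\omega(a),\quad 0<1-\eta<\omega(b)
\]
show that $u^1$ is the unique minimizer.
Finally,
\[
\frac{\|u^1\|_0}{V}=\frac{k}{1+ka+k'b}\to\frac1{a+\theta(1-a)/(1-\eta)}
\]
as $k\to\infty$.
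This limit tends to $1/(1-\delta')>R$ as $\eta\to0$.

The controls $u^0$ and $u^1$ are constant in time, so all these arguments remain valid on any uniform grid.
On a grid, the ratio is understood with $V_\Delta$ in place of $V$.
An $L^1$ optimal vertex gives $V\leq V_\Delta\leq V+2$, so the limit as $k\to\infty$ is unchanged, uniformly in the grid.
\hfill$\blacksquare$

\begin{thebibliography}{17}

\bibitem{FanLi}
J.~Fan and R.~Li, ``Variable selection via nonconcave penalized likelihood and its oracle properties,'' \emph{J. Amer. Statist. Assoc.}, vol.~96, no.~456, pp. 1348--1360, 2001.

\bibitem{Zhang}
C.-H. Zhang, ``Nearly unbiased variable selection under minimax concave penalty,'' \emph{Ann. Statist.}, vol.~38, no.~2, pp. 894--942, 2010.

\bibitem{CWB}
E.~J. Cand\`es, M.~B. Wakin, and S.~P. Boyd, ``Enhancing sparsity by reweighted $\ell_1$ minimization,'' \emph{J. Fourier Anal. Appl.}, vol.~14, pp. 877--905, 2008.

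\bibitem{ZouLi}
H.~Zou and R.~Li, ``One-step sparse estimates in nonconcave penalized likelihood models,'' \emph{Ann. Statist.}, vol.~36, no.~4, pp. 1509--1533, 2008.

\bibitem{DCA}
T.~Pham Dinh and H.~A. Le Thi, ``Convex analysis approach to DC programming: theory, algorithms and applications,'' \emph{Acta Math. Vietnam.}, vol.~22, no.~1, pp. 289--355, 1997.

\bibitem{NQN}
M.~Nagahara, D.~E. Quevedo, and D.~Ne\v{s}i\'c, ``Maximum hands-off control: a paradigm of control effort minimization,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~3, pp. 735--747, 2016.

\bibitem{Survey}
L.~Ballotta \emph{et al.}, ``Sparsity in control problems: recent trends and open challenges,'' arXiv:2610.09787, 2026.

\bibitem{CNQR}
D.~Chatterjee, M.~Nagahara, D.~E. Quevedo, and K.~S.~M. Rao, ``Characterization of maximum hands-off control,'' \emph{Systems Control Lett.}, vol.~94, pp. 31--36, 2016.

\bibitem{IN15}
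T.~Ikeda and M.~Nagahara, ``Maximum hands-off control without normality assumption,'' arXiv:1511.05757, 2015.

\bibitem{IK}
T.~Ikeda and K.~Kashima, ``On sparse optimal control for general linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~5, pp. 2077--2083, 2019.

\bibitem{Ikeda}
T.~Ikeda, ``Non-convex optimization problems for maximum hands-off control,'' arXiv:2402.10402, 2024.

\bibitem{IN25}
T.~Ikeda and M.~Nagahara, ``Sparse optimal control for infinite-dimensional linear systems with applications to graphon control,'' arXiv:2507.18030, 2025.

\bibitem{GK}
S.~Ganguly and K.~Kashima, ``Robust maximum hands-off optimal control: existence, maximum principle, and $L^0$-$L^1$ equivalence,'' arXiv:2601.07256, 2026.

\bibitem{AKZ}
H.~Abbaszadehpeivasti, E.~de Klerk, and M.~Zamani, ``On the rate of convergence of the difference-of-convex algorithm (DCA),'' \emph{J. Optim. Theory Appl.}, vol.~202, pp. 475--496, 2024.

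\bibitem{GT}
S.~Gratton and Ph.~L. Toint, ``Iteration complexity of the difference-of-convex algorithm for unconstrained optimization: a simple proof,'' arXiv:2601.15970, 2026.

\bibitem{HL}
H.~Hermes and J.~P. LaSalle, \emph{Functional Analysis and Time Optimal Control}. Academic Press, 1969.

\bibitem{RTV}
C.~Roos, T.~Terlaky, and J.-Ph. Vial, \emph{Interior Point Methods for Linear Optimization}, 2nd~ed. Springer, 2006.

\end{thebibliography}

\end{document}
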